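# Anchoring Overcomes Spurious Solutions: Global Convergence of Function-Space Minimax Learning of Quadratic Optimal Transport for Bounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

With $c$-concave potentials, the semi-dual loss of quadratic optimal transport (OT) is convex-concave. Kim, Lee and Kim showed that it can then have stationary solutions that are not transport maps. We show that an optimizer can avoid them by anchoring the generator at Gaussian noise of scale $\sigma$.

For any source and target with finite second moments, the solution nearest to this anchor agrees with an exact optimal coupling outside an event of probability at most $\omega(\nu)/\sigma$, where $\omega(\nu)$ is a Gaussian width of the target. The constant is sharp, and the bound involves neither the source nor the ambient dimension. This solution is exactly an OT map if and only if $\sigma$ reaches a Lipschitz threshold. The threshold may be infinite, but is at most $\kappa^{-1/2}$ for $\kappa$-strongly log-concave targets.

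For arbitrary measures on a ball, we prove that a stochastic anchored extragradient method, run in function space with convex Sobolev potentials, converges in mean square to this solution. If $\sigma$ grows along a data-independent schedule, the last iterate converges to an exact stochastic OT map. Its expected cost and target errors then decay at a uniform polynomial rate, with exponent of order $1/d$.

## 1 Introduction

Neural OT solvers learn to move a source $\mu$ onto a target $\nu$ by training a map $T$ against a potential $V$ [Makkuva et al., 2020, Korotin et al., 2023a]. A singular source may force mass to split, so the map also receives a noise input $z$. We use the cost $c(x,y)=\frac12|x-y|^2$ throughout. After writing $V=\frac12|\cdot|^2-u$ and dropping a constant, the semi-dual problem becomes

$$\max_u\min_T\ L(T,u):=\mathbb E\big[u(T(x,z))-x\cdot T(x,z)\big]-\int u\,d\nu. \tag{1}$$

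The potential $V$ is $c$-concave when $u$ is convex.

Problem (1) can have *spurious* solutions, whose maps do not produce $\nu$ [Choi et al., 2025]. Kim et al. [2026] found a dilemma here. If $u$ is unrestricted, spurious solutions are not stationary, but the problem is nonconvex and their evidence for convergence is empirical. If $u$ is convex, the problem is convex-concave, but it has stationary spurious solutions whenever an optimal plan splits mass. They therefore recommend giving up convexity. We ask whether this is necessary:

*Can a first-order method keep the convex-concave loss and still converge to a true OT map, however singular the data?*

For bounded data, and in function space, it can. Anchored methods repeatedly average their iterate with a fixed point, and select the solution nearest to that point. Spurious stationary maps have too little variance, so we place the anchor at a map with too much, namely $\sigma z$. We prove that **the solution nearest to $\sigma z$ reproduces an exact optimal plan, except with probability at most $\omega(\nu)/\sigma$**.

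Our contributions are the following.

- In Section 3, we prove this bound for all $\mu,\nu$ with finite second moments and show that its constant is sharp.
- In Section 4, under the same assumption, we find the exact anchor scale at which the selected solution becomes an OT map. For strongly log-concave targets, one finite scale serves every source.
- In Section 5, for all measures on a ball, we prove last-iterate convergence of a single-loop stochastic extragradient method in function space. With a growing anchor, its limit is an exact OT map.
- In Section 6, we compute the thresholds of the four planar benchmarks used by Kim et al. [2026].

**Notations.** We take $\mu,\nu\in\mathcal P_2(\mathbb R^d)$, $\xi=\mathcal N(0,I_d)$ and $(x,z)\sim\mu\times\xi$. Maps belong to $\mathcal T=L^2(\mu\times\xi;\mathbb R^d)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We regard $x$ and $z$ as elements of $\mathcal T$. A map $T$ is an *OT map* if the law of $(x,T)$ is an optimal plan between $\mu$ and $\nu$. Projection onto a closed convex set $\mathcal A$ is $P_{\mathcal A}$. We set

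$$m_\nu=\int|y|^2d\nu,\qquad M=\max_{\pi\in\Pi(\mu,\nu)}\int x\cdot y\,d\pi,\qquad H(T,f)=\mathbb Ef(T)-\int f\,d\nu .$$

## 2 Background

**Convex Order.** Convex potentials only test membership in

$$\mathcal C=\{T\in\mathcal T: H(T,f)\le0\text{ for all Lipschitz convex }f\}.$$

By the theorem of Strassen [1965], $T\in\mathcal C$ if and only if there is a random vector $Y\sim\nu$, on an extended probability space, with $\mathbb E[Y\mid x,z]=T$. We call $Y$ a *completion* of $T$. It satisfies

$$\mathbb E|Y-T|^2=m_\nu-\|T\|^2. \tag{2}$$

Thus $\mathcal C$ is closed, convex and bounded, and $T\in\mathcal C$ has law $\nu$ exactly when $\|T\|^2=m_\nu$.

Let $G\in\mathcal T$. Any coupling of the law of $G$ with $\nu$ can be realized as $(G,Y)$, and then $\mathbb E[Y\mid x,z]\in\mathcal C$. Hence, for $T\in\mathcal C$ with completion $Y$,

$$T\text{ maximizes }\langle G,\cdot\rangle\text{ on }\mathcal C\iff(G,Y)\text{ is an optimal coupling}. \tag{3}$$

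**The Solution Set.** The supremum of $L(T,u)$ over convex $u$ of at most quadratic growth is $-\langle x,T\rangle$ on $\mathcal C$ and $+\infty$ elsewhere. Its minimizers form the nonempty closed convex set

$$\mathcal F=\{T\in\mathcal C:\langle x,T\rangle=M\}.$$

When an optimal potential exists, $\mathcal F$ consists of the map components of the saddle points. These saddle points are the stationary global solutions of Kim et al. [2026]. The members of $\mathcal F$ with law $\nu$ are the OT maps, and the others are spurious.

**Brenier Maps.** We use three standard facts.

1. An optimal coupling $(G,Y)$ of measures in $\mathcal P_2$ satisfies $Y\in\partial\psi(G)$ for a convex $\psi$. If $|Y|\le1$, then $\psi$ can be taken 1-Lipschitz [Villani, 2008].
2. From an absolutely continuous source, the optimal coupling is unique and is induced by the gradient of a convex function. This Brenier map depends continuously, in $L^2$, on the target in the $W_2$ metric [Brenier, 1991, Villani, 2008].
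3. Suppose the source and target densities are $e^{-|\cdot|^2/2+U_0}$ and $e^{-\kappa|\cdot|^2/2-U_1}$, where $U_0,U_1$ are convex and $U_1$ may equal $+\infty$. Then the Brenier map is $\kappa^{-1/2}$-Lipschitz [Caffarelli, 2000; see also Fathi et al., 2020].

We call $\nu$ *$\kappa$-strongly log-concave* if it has a density of the second form on its affine hull.

Projections in convex order were studied by Alfonsi et al. [2020] and Gozlan and Juillet [2020]. The latter showed that the projection is induced by a contraction, and that it reaches the target exactly when the Brenier map is a contraction. Korotin et al. [2023b] used this theory to diagnose fake solutions for weak quadratic costs.

**Anchored Methods.** Anchoring goes back to Halpern [1967]. If $J$ is a nonexpansive map of a Hilbert space with a fixed point, then

$$w_{t+1}=\tfrac1{t+2}w_0+\tfrac{t+1}{t+2}J(w_t) \tag{4}$$

converges strongly to the fixed point nearest to $w_0$ [Wittmann, 1992]. Yoon and Ryu [2021] combined anchoring with extragradient steps to accelerate convex-concave optimization. We adapt their update.

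**Earlier Remedies.** Choi et al. [2025] smooth the source and prove subsequential convergence of the exact smoothed plans. Chu et al. [2026] obtain rates for regular targets, and recover maps when the limiting potential is differentiable. These guarantees concern exact solutions of the smoothed problems. Anchoring acts like a vanishing Tikhonov term and is related to smoothing. Our guarantees concern the training iterates themselves and require no regularity of either measure.

## 3 The Solution Nearest to a Noisy Anchor Is Optimal with High Probability

For $\sigma>0$, define the *anchored solution*

$$T_\sigma=P_{\mathcal F}(\sigma z).$$

### 3.1 Motivating Example: A Perpendicular Gaussian Target

**Example 3.1.** Let $\mu$ be uniform on $[-1,1]\times\{0\}$, and let $\nu$ be the standard Gaussian on the vertical axis. Restrict to $T=(0,bz_2)$ and $u=\theta y_2^2/2$ with $\theta\ge0$. Then $L=\theta(b^2-1)/2$. Until the constraint stops it, the descent-ascent flow is

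$$\dot b=-\gamma_T\theta b,\qquad\dot\theta=\gamma_V(b^2-1)/2 .$$

It conserves $b^2/2-\log b+(\gamma_T/\gamma_V)\theta^2$.

Start at $(b,\theta)=(\sigma,0)$. If $\sigma\le1$, nothing moves. If $\sigma>1$, the flow overshoots and stops at the point $b<1$ satisfying $be^{-b^2/2}=\sigma e^{-\sigma^2/2}$. For every ratio of timescales, the limit is therefore spurious unless $\sigma=1$. Large initial noise makes the collapse worse.

In contrast, $T_\sigma=(0,\min\{\sigma,1\}z_2)$ is an OT map for every $\sigma\ge1$.

**Remark 3.2.** No stable convex reformulation removes all spurious solutions. Keep this $\mu$, and let $\nu_\varepsilon$ be the law of $(\varepsilon\tau,\tau)$ with $\tau$ uniform on $[-1,1]$. For $\varepsilon\ne0$, the only OT map is $\operatorname{sign}(\varepsilon)\,x_1(\varepsilon,1)$. Suppose a formulation has convex solution sets, includes these maps, and retains limits of solutions. At $\varepsilon=0$ it includes both $(0,\pm x_1)$, and hence the spurious map $0$.

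### 3.2 A Sharp Bound for Arbitrary Measures

Define the Gaussian width of the target by

$$\omega(\nu)=\max_{\pi\in\Pi(\xi,\nu)}\int z\cdot y\,d\pi .$$

It is unchanged when $\nu$ is embedded isometrically in a larger space. It is at most $\operatorname{tr}(\operatorname{Cov}(\nu)^{1/2})$, and at most $\mathbb E\sup_{y\in\operatorname{spt}\nu}z\cdot y$. For $N$ points in the unit ball, it is at most $\sqrt{2\log N}$.

**Theorem 3.3.** *Let $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ and $\sigma>0$. The map $T_\sigma(x,\cdot)$ is $\sigma$-Lipschitz for almost every $x$. Moreover, $T_\sigma$ has a completion $Y$ such that $(x,Y)$ is an optimal coupling of $\mu$ and $\nu$, and*

$$\mathbb P\big(T_\sigma(x,z)\ne Y\big)\le\frac{\omega(\nu)}\sigma. \tag{5}$$

In particular, the generated plan is within total variation distance $\omega(\nu)/\sigma$ of an optimal plan. Even when $\nu$ lives on a manifold or a finite set, all but this fraction of the outputs lie exactly on its support.

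*Sketch of proof.* We approximate $T_\sigma$ by $P_{\mathcal C}(\sigma z+ax)$ with $a$ large. This projection has the form $F(\sigma z+ax)$ for a monotone contraction $F$. Wherever the completion moves the output, $F$ has slope one in the direction of that move, so $\operatorname{div}F\ge1$ there. Gaussian integration by parts bounds the mean divergence by $\omega(\nu)/\sigma$. See Appendix A. ∎

The constant in (5) is optimal. Take $d=1$, $\mu=\delta_0$ and $\nu=\frac12(\delta_{-1}+\delta_1)$, so that $\omega(\nu)=\sqrt{2/\pi}$. Then $T_\sigma$ is $\sigma z$ clipped to $[-1,1]$, and

$$\mathbb P(T_\sigma\notin\operatorname{spt}\nu)=\mathbb P(|z|<1/\sigma)=\big(1-O(\sigma^{-2})\big)\,\omega(\nu)/\sigma .$$

Salmona et al. [2022] proved total variation lower bounds for Lipschitz generators of multimodal targets. With a Dirac source, Theorem 3.3 gives an upper bound for every target in $\mathcal P_2$.

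**Corollary 3.4.** *For $\mu,\nu\in\mathcal P_2(\mathbb R^d)$, the functional $\langle z,\cdot\rangle$ has a unique maximizer $T^\star$ on $\mathcal F$. It is an OT map, and $T_\sigma\to T^\star$ in $\mathcal T$ as $\sigma\to\infty$. If $|y|\le R$ on $\operatorname{spt}\nu$, then*

$$\|T_\sigma-T^\star\|^2\le R^2\,\omega(\nu)/\sigma .$$

## 4 The Anchored Solution Becomes Exact at a Lipschitz Threshold

In Example 3.1, the error vanishes at a finite scale. We now determine when this happens. Let

$$\sigma^\star(\mu,\nu)=\operatorname*{ess\,sup}_{x\sim\mu}\ \operatorname{Lip}\big(T^\star(x,\cdot)\big)\in[0,\infty],$$

where maps are identified up to null sets.

**Theorem 4.1.** *Let $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ and $\sigma>0$.*

1. *$T_\sigma$ is an OT map if and only if $\sigma\ge\sigma^\star(\mu,\nu)$. In that case $T_\sigma=T^\star$.*
2. *If $\nu$ is $\kappa$-strongly log-concave, then $\sigma^\star(\mu,\nu)\le\kappa^{-1/2}$ for every $\mu$. Equality holds for $\mu=\delta_0$ and $\nu=\mathcal N(0,\kappa^{-1}I)$.*

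For a Dirac source, part 1 is the criterion of Gozlan and Juillet [2020]. For a general source, different members of $\mathcal F$ can come from different optimal plans, so the problem does not separate over $x$. Appendix B handles this by varying the plan.

## 5 Anchored Extragradient Converges Globally for Bounded Data

In this section, $\mu$ and $\nu$ are arbitrary probability measures on the closed unit ball $B$. Let $\mathcal T_B$ be the set of maps with values in $B$. The projection $P_B$ onto it clips outputs pointwise.

### 5.1 A Single-Loop Stochastic Method

Fix an integer $s>d/2+2$. Let $\mathcal H=H^s(B)$, with its norm scaled so that $|\nabla u|\le\|u\|_{\mathcal H}$ and $\|\nabla^2u\|_{\rm op}\le\|u\|_{\mathcal H}$ on $B$. Let $\mathcal K\subset\mathcal H$ be the closed cone of convex functions. We do not assume that $\mathcal K$ contains an optimal potential.

Let $\mathsf e_y\in\mathcal H$ represent evaluation at $y$. The gradient of $L$ in $T$ is $\nabla u(T)-x$. An unbiased estimate of its gradient in $u$ is

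$$\hat h(T)=\mathsf e_{T(x',z')}-\mathsf e_{y'},\qquad(x',z',y')\sim\mu\times\xi\times\nu,$$

with a fresh sample at each use.

Start from any $T_1\in\mathcal T_B$ and $u_1=0$, and iterate

$$\begin{aligned}
T_t^\circ&=(1-\alpha_t)T_t+\alpha_t\sigma_tz,&u_t^\circ&=(1-\alpha_t)u_t,\\
\bar T_t&=P_B\big[T_t^\circ-\gamma_{T,t}(\nabla u_t(T_t)-x)\big],&\bar u_t&=P_{\mathcal K}\big[u_t^\circ+\gamma_{V,t}\hat h(T_t)\big],\\
T_{t+1}&=P_B\big[T_t^\circ-\gamma_{T,t}(\nabla\bar u_t(\bar T_t)-x)\big],&u_{t+1}&=P_{\mathcal K}\big[u_t^\circ+\gamma_{V,t}\hat h(\bar T_t)\big].
\end{aligned} \tag{6}$$

The subscripts $t$ and $n$ always denote iterates. With $\alpha_t=0$, this is a projected form of the two-timescale extragradient method used by Kim et al. [2026]. We choose

$$p=\frac1{4s+3},\qquad\alpha_t=\tfrac12t^{3p-1},\qquad\gamma_{T,t}=\tfrac12t^{4p-1},\qquad\gamma_{V,t}=\tfrac14t^{-2p}. \tag{7}$$

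We measure accuracy by their two errors,

$$D_{\rm cost}(T)=|\mathrm{OT}_c(\mu,\nu)-\mathbb E\,c(x,T)|,\qquad D_{\rm target}(T)=\mathrm{OT}_c(T_\sharp(\mu\times\xi),\nu),$$

where $\mathrm{OT}_c$ is the optimal cost. Expectation over training samples is written $\mathbf E$.

**Theorem 5.1.** *Let $\mu,\nu$ be any probability measures on $B$, and run (6) with the schedule (7).*

1. *If $\sigma_t\equiv\sigma>0$, then $\mathbf E\|T_n-T_\sigma\|^2\to0$.*
2. *If $\sigma_t=t^{p/2}$, then $\mathbf E\|T_n-T^\star\|^2\to0$. The limit is an exact OT map.*

*In both cases,*

$$\mathbf E\big[D_{\rm cost}(T_n)+D_{\rm target}(T_n)\big]\le\frac{2\omega(\nu)}{\sigma_n}+Cn^{-p/2}, \tag{8}$$

*where $C$ depends only on $d$, $s$ and, in case 1, $\sigma$.*

Since $\omega(\nu)\le\sqrt d$, case 2 gives the rate $O(n^{-1/(8s+6)})$ uniformly over all pairs of measures on $B$. Each iteration uses two samples from each measure, and the errors are population quantities. Thus (8) is also a sample complexity bound.

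*Sketch of proof.* The iterate follows the path $P_{\mathcal C}(\sigma_nz+n^px)$. We compare the potential with a smoothed approximate multiplier for this projection. The growing separation of timescales offsets the growing Sobolev norm of that multiplier. The estimate behind Theorem 3.3 controls the whole path. See Appendix C. ∎

### 5.2 Proximal Steps Need No Step-Size Schedule

With implicit updates, the same solution is selected for arbitrary constant steps. Let $\mathcal K_0\subset L^2(B)$ be the set of convex 2-Lipschitz functions. Let $J(T',u')$ be the saddle point over $\mathcal T_B\times\mathcal K_0$ of

$$L(T,u)+\frac{\|T-T'\|^2}{2\gamma_T}-\frac{\|u-u'\|_{L^2(B)}^2}{2\gamma_V}.$$

**Proposition 5.2.** *For any measures $\mu,\nu$ on $B$ and any $\gamma_T,\gamma_V>0$, the map component of iteration (4), started at $w_0=(\sigma z,0)$, converges in $\mathcal T$ to $T_\sigma$.*

## 6 Benchmarks: The Thresholds in Closed Form

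We consider the four datasets of Choi et al. [2025], as specified in Appendix G of Kim et al. [2026]. Write $\Phi$ for the normal distribution function. Let $[x_1]$ be the point of $Q=\{\pm\frac14,\pm\frac34\}$ nearest to $x_1$.

| Dataset | $T^\star(x,z)$ | $\sigma^\star$ |
|---|---|---|
| Perpendicular | $(0,\ 2\Phi(z_2)-1)$ | $\sqrt{2/\pi}$ |
| Horizontal | $(x_1,\ 1)$ | $0$ |
| One-to-Many | $(x_1,\ \operatorname{sign}z_2)$ | $\infty$ |
| Grid | $([x_1],\ x_2+\frac14(2\Phi(z_2)-1))$ | $\frac14\sqrt{2/\pi}$ |

For Perpendicular, every coupling is optimal, so $T^\star$ is the increasing rearrangement of $z_2$. For Horizontal and One-to-Many, the optimal plan is unique and preserves the first coordinate.

For Grid, $|x-y|^2\ge\operatorname{dist}(x_1,Q)^2+\operatorname{dist}(y_2,Q)^2$, with equality exactly when $x$ and $y$ lie on the same one of sixteen crosses. Each cross has equal source and target mass and is a scaled copy of Perpendicular.

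An anchor of scale $\sigma=1$ thus selects an exact OT map on three datasets. On One-to-Many, it selects $(x_1,\operatorname{clip}_{[-1,1]}(\sigma z_2))$, which misses the target with probability $2\Phi(1/\sigma)-1$.

## 7 Conclusion

Stationary spurious solutions do not force us to give up convex potentials. For measures with finite second moments, the solution nearest to Gaussian noise has a sharply bounded failure probability and becomes exact at a Lipschitz threshold. For bounded data, anchored extragradient in function space converges to it, and a growing anchor recovers an exact OT map.

**Limitations and Future Work.** The results concern the quadratic cost. Method (6) uses exact projections onto an infinite-dimensional cone, and we do not analyze the training of network weights. The exponent in (8) deteriorates with dimension and is not claimed to be optimal. We give no rate for $\|T_n-T^\star\|$, and we do not settle convergence of the unconstrained, unanchored method of Kim et al. [2026].

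## References

A. Alfonsi, J. Corbetta, and B. Jourdain. Sampling of probability measures in the convex order by Wasserstein projection. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.

Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.

L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

G. Carlier, A. Galichon, and F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.*, 2010.

J. Choi, J. Choi, and D. Kwon. Overcoming spurious solutions in semi-dual neural optimal transport: A smoothing approach for learning the optimal transport plan. *ICML*, 2025.

R. Chu, J. Choi, and D. Kwon. Rate-optimal noise annealing in semi-dual neural optimal transport. arXiv:2602.04110, 2026.

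M. Fathi, N. Gozlan, and M. Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. *Calc. Var. PDE*, 2020.

N. Gozlan and N. Juillet. On a mixture of Brenier and Strassen theorems. *Proc. London Math. Soc.*, 2020.

B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 1967.

Y. Kim, K. Lee, and D. Kim. Minimax optimization without spurious solutions in optimal transport learning. *NeurIPS*, 2026.

A. Korotin, D. Selikhanovych, and E. Burnaev. Neural optimal transport. *ICLR*, 2023a.

A. Korotin, D. Selikhanovych, and E. Burnaev. Kernel neural optimal transport. *ICLR*, 2023b.

A. Makkuva, A. Taghvaei, S. Oh, and J. Lee. Optimal transport mapping via input convex neural networks. *ICML*, 2020.

R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 1976.

A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

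V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

C. Villani. *Optimal Transport: Old and New*. Springer, 2008.

R. Wittmann. Approximation of fixed points of nonexpansive mappings. *Arch. Math.*, 1992.

T. Yoon and E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.

## A Proofs in Section 3

For $\sigma,a>0$, put $S_{\sigma,a}=P_{\mathcal C}(\sigma z+ax)$. The map $S=S_{\sigma,a}$ maximizes $\langle\sigma z+ax,\cdot\rangle-\frac12\|\cdot\|^2$ on $\mathcal C$. Comparing it with any $T\in\mathcal F$ gives

$$0\le a\big(M-\langle x,S\rangle\big)\le\sigma\langle z,S-T\rangle+\tfrac12\big(\|T\|^2-\|S\|^2\big). \tag{9}$$

The right side equals $\frac12(\|T-\sigma z\|^2-\|S-\sigma z\|^2)$. We first record the usual Tikhonov selection argument.

**Lemma A.1.** *For fixed $\sigma$, $S_{\sigma,a}\to T_\sigma$ in $\mathcal T$ as $a\to\infty$.*

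*Proof.* Take $T=T_\sigma$ in (9). Then $\langle x,S_{\sigma,a}\rangle\to M$ and $\|S_{\sigma,a}-\sigma z\|\le\|T_\sigma-\sigma z\|$. Every weak cluster point therefore lies in $\mathcal F$ and is at least as close to $\sigma z$ as $T_\sigma$ is. It must equal $T_\sigma$. The norm inequality upgrades weak convergence to strong convergence. ∎

The contraction property in the next lemma is due to Gozlan and Juillet [2020]. We rederive it on the way to the probability bound.

**Lemma A.2.** *Let $A=\sigma z+ax$ and $S=P_{\mathcal C}(A)$. Then $S=F(A)$ for a monotone 1-Lipschitz map $F:\mathbb R^d\to\mathbb R^d$. Every completion $Y$ of $S$ satisfies $\mathbb P(Y\ne S)\le\omega(\nu)/\sigma$.*

*Proof.* **Step 1. The residual is optimally coupled with $Y$.** By Jensen's inequality, $\mathbb E[S\mid A]$ lies in $\mathcal C$ and is at least as close to $A$ as $S$ is. Hence $S=F(A)$ for a Borel map $F$. Put $g(\zeta)=\zeta-F(\zeta)$.

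The projection inequality says that $S$ maximizes $\langle g(A),\cdot\rangle$ on $\mathcal C$. By (3), the coupling $(g(A),Y)$ is optimal. It is therefore concentrated on a monotone set $\Gamma$.

**Step 2. $F$ is a monotone contraction.** Let $\nu_\zeta$ be the law of $Y$ given $A=\zeta$. The law of $A$ has a positive density. Thus, for all $\zeta$ in a set $\Omega$ of full Lebesgue measure, $\nu_\zeta$ has mean $F(\zeta)$ and $(g(\zeta),y)\in\Gamma$ for $\nu_\zeta$-almost every $y$.

Fix $\zeta,\zeta'\in\Omega$ and $y$ with $(g(\zeta),y)\in\Gamma$. Integrating $(g(\zeta)-g(\zeta'))\cdot(y-y')\ge0$ against $\nu_{\zeta'}(dy')$ gives

$$\big(g(\zeta)-g(\zeta')\big)\cdot\big(y-F(\zeta')\big)\ge0. \tag{10}$$

Integrating also against $\nu_\zeta(dy)$ gives

$$(\zeta-\zeta')\cdot\big(F(\zeta)-F(\zeta')\big)\ge|F(\zeta)-F(\zeta')|^2 .$$

So $F$ extends from $\Omega$ to a monotone 1-Lipschitz map on $\mathbb R^d$. By continuity, (10) holds for every $\zeta'\in\mathbb R^d$.

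**Step 3. A mismatch forces divergence at least one.** Suppose that $F$ is differentiable at $\zeta\in\Omega$, as it is almost everywhere. Put $e=y-F(\zeta)$ and take $\zeta'=\zeta+\tau e$ in (10). Then

$$-\tau\big(|e|^2-e\cdot DF(\zeta)e\big)+o(\tau)\ge0$$

for both signs of $\tau$. Hence $e\cdot DF(\zeta)e=|e|^2$.

Monotonicity gives $v\cdot DF(\zeta)v\ge0$ for every $v$. If $e\ne0$, computing the trace in an orthonormal basis containing $e/|e|$ yields $\operatorname{div}F(\zeta)\ge1$. Consequently,

$$\mathbf 1_{\{Y\ne S\}}\le\operatorname{div}F(A)\quad\text{almost surely}.$$

**Step 4. Integration by parts.** Gaussian integration by parts in $z$, for fixed $x$, gives

$$\sigma\,\mathbb E\operatorname{div}F(A)=\mathbb E[z\cdot S]=\mathbb E[z\cdot Y]\le\omega(\nu).\qquad∎$$

**Proof of Theorem 3.3.** Each $S_{\sigma,a}(x,\cdot)$ is $\sigma$-Lipschitz. By Lemma A.1, a subsequence converges almost everywhere to $T_\sigma$, which inherits this property.

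Let $Y_a$ complete $S_{\sigma,a}$. The laws of $(x,z,S_{\sigma,a},Y_a)$ are tight. By Lemma A.1, a subsequential limit has the form $(x,z,T_\sigma(x,z),Y)$ with $Y\sim\nu$.

For bounded continuous $\phi$, the identity $\mathbb E[(Y_a-S_{\sigma,a})\phi(x,z)]=0$ passes to the limit because second moments are bounded. So $Y$ completes $T_\sigma$. Since $T_\sigma\in\mathcal F$, the coupling $(x,Y)$ is optimal. Finally, the set where the last two coordinates differ is open, so the portmanteau theorem and Lemma A.2 give (5). ∎

**Proof of Corollary 3.4.** A maximizer $T^\star$ exists by weak compactness. The projection inequality gives

$$\langle T_\sigma,T^\star-T_\sigma\rangle\ge\sigma\langle z,T^\star-T_\sigma\rangle\ge0 .$$

With $Y$ from Theorem 3.3, it follows that

$$\|T^\star-T_\sigma\|^2\le\|T^\star\|^2-\|T_\sigma\|^2\le m_\nu-\|T_\sigma\|^2\le\mathbb E\big[|Y|^2\mathbf 1_{\{Y\ne T_\sigma\}}\big]. \tag{11}$$

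The law of $Y$ is fixed, so (5) makes the last term tend to zero. Thus $T_\sigma\to T^\star$, which proves uniqueness, and $\|T^\star\|^2=m_\nu$. By (2), $T^\star$ is an OT map. If $|Y|\le R$, the stated bound follows from (5) and (11). ∎

## B Proof of Theorem 4.1

**Step 1. Necessity.** If $T_\sigma$ is an OT map, then $\|T_\sigma\|^2=m_\nu$, and (11) gives $T_\sigma=T^\star$. Theorem 3.3 then gives $\sigma^\star\le\sigma$.

**Step 2. The plan of $T^\star$ maximizes conditional width.** For $\rho\in\mathcal P_2$, let $\varphi_\rho$ be the Brenier potential from $\xi$ to $\rho$, normalized by $\int\varphi_\rho\,d\xi=0$. Young's inequality shows that its convex conjugate satisfies

$$\varphi_\rho^*\ge0,\qquad\int\varphi_\rho^*\,d\rho=\omega(\rho),\qquad\int\varphi_\rho^*\,d\rho'\ge\omega(\rho')\quad(\rho'\in\mathcal P_2). \tag{12}$$

If $\rho_j\to\rho$ in $W_2$, stability of Brenier maps and the Gaussian Poincaré inequality give $\varphi_{\rho_j}\to\varphi_\rho$ in $L^2(\xi)$. By convexity, the convergence is locally uniform. This continuity also makes the constructions below measurable in $x$.

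For an optimal plan $\pi$ with conditional laws $\pi_x$, put $I(\pi)=\int\omega(\pi_x)\,d\mu$. Let $\pi^\star$ be the law of $(x,T^\star)$. The map $\nabla\varphi_{\pi_x}(z)$ belongs to $\mathcal F$, so

$$I(\pi)\le\langle z,T^\star\rangle\le I(\pi^\star).$$

Hence $\pi^\star$ maximizes $I$, and $I(\pi^\star)=\langle z,T^\star\rangle$. This equality forces $T^\star(x,\cdot)=\nabla\varphi_x$ for almost every $x$, where $\varphi_x:=\varphi_{\pi_x^\star}$.

**Step 3. Varying the plan.** Let $\pi$ be optimal, and set $\pi^\varepsilon=(1-\varepsilon)\pi^\star+\varepsilon\pi$. By (12),

$$I(\pi^\star)\ge I(\pi^\varepsilon)\ge(1-\varepsilon)I(\pi^\star)+\varepsilon\int\varphi^*_{\pi_x^\varepsilon}(y)\,d\pi(x,y).$$

The last integral is therefore at most $I(\pi^\star)$. As $\varepsilon\to0$, the potentials converge pointwise to $\varphi_x$, so $\liminf\varphi^*_{\pi_x^\varepsilon}\ge\varphi_x^*$. Fatou's lemma gives

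$$\int\varphi_x^*(y)\,d\pi(x,y)\le\langle z,T^\star\rangle. \tag{13}$$

**Step 4. Sufficiency.** Suppose $\sigma\ge\sigma^\star$, so that $\nabla\varphi_x$ is $\sigma$-Lipschitz. Testing the supremum that defines $\varphi_x^*(y)$ at $z+(y-\nabla\varphi_x(z))/\sigma$ gives

$$\varphi_x^*(y)\ge z\cdot y-\varphi_x(z)+\frac1{2\sigma}|y-\nabla\varphi_x(z)|^2 .$$

Let $T\in\mathcal F$ have completion $Y$. Put $y=Y$, take expectations, and apply (13) to the law of $(x,Y)$. We obtain

$$\sigma\langle z,T^\star-T\rangle\ge\tfrac12\mathbb E|Y-T^\star|^2=\langle T^\star,T^\star-T\rangle,$$

where the equality uses $\mathbb E|Y|^2=\|T^\star\|^2$. Thus $\langle\sigma z-T^\star,T-T^\star\rangle\le0$ for all $T\in\mathcal F$. This means $T_\sigma=T^\star$.

**Step 5. Strongly log-concave targets.** We select $T^\star$ by a secondary cost, in the manner of Carlier et al. [2010]. Let $R_a$ be the Brenier map from the law of $z+ax$ to $\nu$, evaluated at $z+ax$. That law has density proportional to

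$$e^{-|\zeta|^2/2}\int e^{a\zeta\cdot x-a^2|x|^2/2}\,d\mu(x),$$

and the integral is log-convex in $\zeta$. By Caffarelli's theorem, $R_a(x,\cdot)$ is $\kappa^{-1/2}$-Lipschitz. If $\nu$ has a proper affine hull, we apply this argument after projecting $z+ax$ onto the parallel subspace.

By (3), $R_a$ maximizes $\langle z+ax,\cdot\rangle$ on $\mathcal C$. Hence

$$0\le a\big(M-\langle x,R_a\rangle\big)\le\langle z,R_a-T^\star\rangle .$$

As $a\to\infty$, every weak cluster point lies in $\mathcal F$ and maximizes $\langle z,\cdot\rangle$ there, so it equals $T^\star$. Since $\|R_a\|=\|T^\star\|$, the convergence is strong, and the Lipschitz bound passes to $T^\star$. In the stated Gaussian case, $T^\star=\kappa^{-1/2}z$. ∎

## C Proofs in Section 5

### C.1 A One-Step Inequality

**Lemma C.1.** *Let $P$ be the projection onto a closed convex subset of a Hilbert space, and let $q$ belong to that subset. Put $m=(1-\alpha)w+\alpha w_0$, $\bar w=P(m-g)$ and $w^+=P(m-\bar g)$. Then*

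$$\begin{aligned}\|w^+-q\|^2\le{}&(1-\alpha)\big(\|w-q\|^2-\|w-\bar w\|^2\big)+\alpha\big(\|w_0-q\|^2-\|w_0-\bar w\|^2\big)\\&-2\langle\bar g,\bar w-q\rangle+\|g-\bar g\|^2 .\end{aligned}$$

*Proof.* The two projection inequalities give

$$\begin{aligned}\|w^+-q\|^2&\le\|m-q\|^2-\|m-w^+\|^2+2\langle\bar g,q-w^+\rangle,\\\|\bar w-w^+\|^2&\le\|m-w^+\|^2-\|m-\bar w\|^2+2\langle g,w^+-\bar w\rangle .\end{aligned}$$

Add them and use $2\langle g-\bar g,w^+-\bar w\rangle-\|w^+-\bar w\|^2\le\|g-\bar g\|^2$. The claim follows because $\|m-q\|^2-\|m-\bar w\|^2$ is affine in $m$. ∎

Put $a_t=\gamma_{T,t}/\alpha_t=t^p$ and $r_t=\gamma_{T,t}/\gamma_{V,t}=2t^{6p-1}$. Since $p\le1/15$, both $r_t$ and $\alpha_t$ decrease.

**Lemma C.2.** *Fix nonrandom $S\in\mathcal C$ and $v\in\mathcal K$, and let $E_t=\mathbf E\big[\|T_t-S\|^2+r_t\|u_t-v\|_{\mathcal H}^2\big]$. Then*

$$E_{t+1}\le(1-\alpha_t)E_t+\alpha_t\Big(\sup_{T\in\mathcal T_B}\Psi_t(T)+r_t\|v\|_{\mathcal H}^2+4t^{-p}\Big), \tag{14}$$

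*where*

$$\Psi_t(T)=\|S\|^2-\|T\|^2+2\langle\sigma_tz+a_tx,\,T-S\rangle-2a_tH(T,v).$$

*Proof.* The normalization of $\mathcal H$ gives $\|\mathsf e_y-\mathsf e_{y'}\|_{\mathcal H}\le|y-y'|$, so $\|\hat h\|_{\mathcal H}\le2$. Therefore

$$\|u_{t+1}\|_{\mathcal H}\le(1-\alpha_t)\|u_t\|_{\mathcal H}+2\gamma_{V,t}.$$

By induction, $\|u_t\|_{\mathcal H}\le2\gamma_{V,t}/\alpha_t=t^{1-5p}$. In particular, $\gamma_{T,t}\|u_t\|_{\mathcal H}\le\frac12$.

Note that $\mathcal C\subset\mathcal T_B$. Apply Lemma C.1 to the map, with $w_0=\sigma_tz$ and $q=S$. Apply it to the potential, with $w_0=0$ and $q=v$, multiply by $r_t$, and add the two inequalities.

The term $\|g-\bar g\|^2$ for the map is at most

$$2\gamma_{T,t}^2\big(\|u_t\|_{\mathcal H}^2\|T_t-\bar T_t\|^2+\|u_t-\bar u_t\|_{\mathcal H}^2\big)\le\tfrac12\|T_t-\bar T_t\|^2+\tfrac12r_t\|u_t-\bar u_t\|_{\mathcal H}^2 .$$

It is absorbed by the negative terms, since $1-\alpha_t\ge\frac12$. The corresponding term for the potential contributes at most $16r_t\gamma_{V,t}^2=4\alpha_tt^{-p}$.

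After averaging over the second sample of the iteration, the linear terms equal $-2\gamma_{T,t}$ times

$$\langle\nabla\bar u_t(\bar T_t)-x,\ \bar T_t-S\rangle-H(\bar T_t,\bar u_t)+H(\bar T_t,v).$$

Convexity gives $\langle\nabla\bar u_t(\bar T_t),\bar T_t-S\rangle\ge H(\bar T_t,\bar u_t)-H(S,\bar u_t)$. Also $H(S,\bar u_t)\le0$, because $S\in\mathcal C$. The displayed expression is therefore at least $H(\bar T_t,v)-\langle x,\bar T_t-S\rangle$.

Finally, expand $\|\sigma_tz-S\|^2-\|\sigma_tz-\bar T_t\|^2$, discard $-\alpha_tr_t\|\bar u_t\|_{\mathcal H}^2$, and use $r_{t+1}\le r_t$. This gives (14). ∎

### C.2 Proof of Theorem 5.1

Fix $n$, and write

$$a=n^p,\qquad S=S_{\sigma_n,a},\qquad G=\sigma_nz+ax-S .$$

Let $Y$ complete $S$. Constants $C$ have the dependence stated in the theorem. In both cases, $\sigma_n^2\le Ca$.

**Step 1. An approximate multiplier.** By (3), the coupling $(G,Y)$ is optimal. Thus $Y\in\partial\psi(G)$ for a convex 1-Lipschitz function $\psi$. Define the convex $3a$-Lipschitz function

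$$f(y)=\sup_{|g|\le3a}\{g\cdot y-\psi(g)\}.$$

Then $f(Y)\le G\cdot Y-\psi(G)$. For $T\in\mathcal T_B$, testing the supremum at the radial truncation of $G$ gives

$$f(T)\ge G\cdot T-\psi(G)-2(|G|-3a)_+ .$$

Since $|G|\le\sigma_n|z|+2a$, we have $\mathbb E(|G|-3a)_+\le\sigma_n^4\,\mathbb E|z|^4/a^3\le C/a$. Hence

$$H(T,f)\ge\langle G,T-S\rangle-C/a .$$

Let $v$ be the mollification of $(f-f(0))/a$ at scale $a^{-2}$. It is convex and 3-Lipschitz, and

$$\|v\|_{\mathcal H}\le Ca^{2(s-1)},\qquad|aH(T,v)-H(T,f)|\le6/a,\qquad|H(T,v)|\le6 .$$

For every $T\in\mathcal T_B$, it follows that

$$\Psi_n(T)=-\|T-S\|^2+2\langle G,T-S\rangle-2aH(T,v)\le Cn^{-p}.$$

**Step 2. The iterate follows the path.** Put $N=\lceil n^{1-2p}\rceil$, and suppose $n$ is large enough that $N\le n/2$. For $n-N\le t\le n$, both $a_n-a_t$ and $\sigma_n-\sigma_t$ lie in $[0,Cn^{-p}]$. Their coefficients in $\Psi_t$ are bounded, so $\sup\Psi_t\le Cn^{-p}$. For the same $t$,

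$$r_t\|v\|_{\mathcal H}^2\le Cn^{6p-1+4(s-1)p}=Cn^{-p}.$$

Thus (14) gives $E_{t+1}\le(1-\alpha_t)E_t+C\alpha_tn^{-p}$ throughout this window.

The bounds on $u_t$ and $v$ give $E_{n-N}\le Cn^2$. Moreover, $\sum_{t=n-N}^{n-1}\alpha_t\ge n^p/2$. Iterating the recursion yields

$$\mathbf E\|T_n-S\|^2\le Cn^2e^{-n^p/2}+Cn^{-p}\le Cn^{-p}. \tag{15}$$

For the remaining values of $n$, this holds after enlarging $C$, since $\|T_n-S\|\le2$.

**Step 3. The limit.** Case 1 follows from (15) and Lemma A.1.

In case 2, $\sigma_n\to\infty$ and $\sigma_n/a_n\to0$. Taking $T=T^\star$ in (9) gives

$$0\le M-\langle x,S\rangle\le C(\sigma_n+1)/a_n,\qquad\langle z,S\rangle\ge\langle z,T^\star\rangle-\frac1{2\sigma_n}. \tag{16}$$

Every weak cluster point of $S_{\sigma_n,a_n}$ therefore lies in $\mathcal F$ and equals $T^\star$. Since $\|S\|^2\le m_\nu=\|T^\star\|^2$, the convergence is strong. Together with (15), this proves case 2.

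**Step 4. The errors.** By (2), Lemma A.2 and $|Y|\le1$,

$$\Delta:=\mathbb E|Y-S|^2=m_\nu-\|S\|^2\le\mathbb P(Y\ne S)\le\omega(\nu)/\sigma_n .$$

Coupling $T_n$ with $Y$ gives $D_{\rm target}(T_n)\le\|T_n-S\|^2+\Delta$. We also have

$$\mathrm{OT}_c(\mu,\nu)-\mathbb E\,c(x,S)=\tfrac12\Delta-\big(M-\langle x,S\rangle\big).$$

Since $c(x,\cdot)$ is 2-Lipschitz on $B$,

$$D_{\rm cost}(T_n)\le2\|T_n-S\|+\tfrac12\Delta+M-\langle x,S\rangle .$$

The first bound in (16) holds in both cases and is at most $Cn^{-p/2}$. Combining these estimates with (15) proves (8). ∎

### C.3 Proof of Proposition 5.2

On $\mathcal K_0$, convergence in $L^2(B)$ implies uniform convergence. Hence $L$ is a continuous convex-concave function on a product of closed convex sets. Its proximal map $J$ is well defined and nonexpansive for the squared norm $\|T\|^2/\gamma_T+\|u\|_{L^2(B)}^2/\gamma_V$. Its fixed points are the saddle points of $L$ [Rockafellar, 1976].

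We identify their map components. Choose an optimal coupling $(x,Y)$ and a convex 1-Lipschitz $u^\star$ with $x\in\partial u^\star(Y)$. The subgradient inequality gives $L(T,u^\star)\ge-M$ for all $T$. For $T\in\mathcal F$, we have $L(T,u)\le-M$ for all $u\in\mathcal K_0$. So every such pair $(T,u^\star)$ is a saddle point, and the value is $-M$.

Conversely, the map of any saddle point satisfies $L(T,u)\le-M$ for all $u\in\mathcal K_0$. Taking $u=u^\star+f$, with $f$ convex and 1-Lipschitz, gives $H(T,f)\le0$. Taking $u=0$ gives $\langle x,T\rangle\ge M$. Hence $T\in\mathcal F$.

The saddle points thus form a product whose first factor is $\mathcal F$. The one nearest to $(\sigma z,0)$ has map component $T_\sigma$, and Wittmann's theorem completes the proof. ∎
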